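# When Datasets Grow: Universality Classes in Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with different architectures often learn similar representations. Van Rossem and Saxe modelled this with an effective theory of two datapoints, in which the architecture enters through two constants, and left larger datasets open. We derive the theory for any number of datapoints, as a limit of gradient flow on wide encoder–decoder networks with small targets and initially coincident representations. The encoder then enters through its entire tangent kernel. We prove that this dependence largely disappears as the dataset grows, provided the labels lie outside the kernel's function space, as they do when labels are noisy or classes touch.

Encoders whose kernel inner products agree up to a scale and a compact operator learn the same final geometry. For bounded scalar labels and independent samples, they also follow the same late trajectory, up to two constants. Among encoders with the same function space, the compactness condition is necessary. It holds for leaky ReLU networks with biases, spherical inputs and a common initialization scheme, whatever their depths, slopes and skip connections. For uniform inputs on a sphere, a range of Sobolev kernels, and labels with power-law local variation, we also identify the geometry. It is the inverse square root of the covariance of label differences between two nearby inputs.

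## 1. Introduction

Fitting the data does not determine a hidden representation. An invertible change of the encoder can be undone by the decoder, and even linear networks that compute the same function can have very different geometries (Braun et al., 2026). Trained networks are nevertheless often aligned, and their alignment has been conjectured to increase with scale (Huh et al., 2024).

Van Rossem and Saxe (2024) proposed that gradient descent on a smooth encoder and a smooth decoder is enough to explain this. They linearized both maps around two nearby datapoints and postulated gradient dynamics for the linearization. With two fitted learning rates, their equations matched many architectures. They named the extension to larger datasets as a significant open problem.

There is a real obstacle. For two points, an encoder is summarized by one number, the rate at which it can separate them. For $N$ points it is summarized by an $N\times N$ kernel, and the learned geometry depends on that kernel. Adding data therefore seems to make universality less likely.

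We show that the opposite happens on hard tasks. Most of the cost of fitting a large dataset then goes into separating nearby inputs with different labels. Only the fine-scale behavior of the encoder affects this cost, and many architectures share that behavior. Our contributions are as follows:

- In Section 2, we derive an $N$ point effective theory from gradient flow, uniformly in time, for wide networks with small targets whose representations start at one point. All later results concern this theory.
- In Section 3, we determine its universality classes among encoders with a given function space. On hard tasks, final geometries agree within a class as $N\to\infty$. For scalar labels and independent samples, late trajectories agree as well.
- In Section 4, we compute the limiting geometry from a two point statistic of the data, for uniform inputs on a sphere and labels with power-law local variation. The answer is the same across a range of different classes.

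### 1.1 Related Work

**Exact solutions in linear networks.** We use the conservation laws of linear networks (Saxe et al., 2014; Arora et al., 2018) and their role in convergence (Min et al., 2021). Such networks are known to learn kernels that interpolate between those of the inputs and the targets (Aitchison, 2020; Atanasov et al., 2022; Yang et al., 2026). Proposition 2 and the algebra of Section 5 are variants of these calculations. Their answers depend on the input kernel, and our results concern the loss of that dependence.

**Proofs of alignment.** Ziyin and Chuang (2025) derive alignment of embedded linear networks from the entropic effect of SGD. Shi et al. (2026) analyze it in a linear autoencoder and a contrastive model. Yamins and Nayebi (2026) connect task difficulty to alignment between minimal solutions. Jacot et al. (2024) prove neural collapse under weight decay for networks that end in linear layers. We compare different nonlinear architectures under unregularized gradient flow.

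**Tangent kernels.** Our limit is related to lazy training (Chizat et al., 2019) and to wide networks with a finite bottleneck (Littwin et al., 2021). Bietti and Bach (2021) showed that ReLU kernels of different depths have essentially the same function space. Theorem 4 shows that equality of spaces does not suffice for alignment. We use the word "hard" as Bordelon et al. (2025) do.

**Interpolation and kriging.** Our compactness condition is the one that Kirchner and Bolin (2022), building on Stein (1999), found for asymptotically efficient prediction under a misspecified covariance. We show that it also governs representation learning, with no Gaussian model for the labels. The growth of interpolant norms on noisy data has been bounded before (Belkin et al., 2018; Haas et al., 2023). We need its leading term, whose perimeter case resembles the continuum limit of graph cuts (García Trillos and Slepčev, 2016).

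## 2. The Model

### 2.1 Encoders and Decoders

A network consists of an encoder $h_\phi:X\to\mathbb R^p$ and a decoder $g_\psi:\mathbb R^p\to\mathbb R^m$, with $p\ge m$. All parameters follow gradient flow on
$$\frac1{2N}\sum_{i=1}^N\|g_\psi(h_\phi(x_i))-\delta y_i\|^2 .$$
The inputs are distinct. The small target scale $\delta$ keeps the representations close together.

A *base point* $(\phi_*,\psi_*)$ is one at which $h_{\phi_*}(x_i)=0$ for all $i$ and $g_{\psi_*}\equiv0$. We require $h_\phi(x_i)$ and $g_\psi(h)$ to be smooth near $\phi_*$ and $(\psi_*,0)$. Collect the representations, the decoder's slope and its offset in
$$\Phi(\phi,\psi)=(H,D,\bar y)=\big([h_\phi(x_i)]_{i\le N},\ \partial_hg_\psi(0),\ g_\psi(0)\big).$$
Fix a strictly positive definite kernel $K$, whose matrix on the data is also written $K$, and constants $\tau,\bar\tau>0$. The base point is *$\eta$-isotropic* if $\partial\Phi\,\partial\Phi^\top$ is within $\eta$, in operator norm, of
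$$\Theta_0:(H,D,\bar y)\mapsto(HK,\ D/\tau,\ \bar y/\bar\tau).$$

Wide random networks with biases have such base points, with $\eta\to0$ as the width grows (Appendix A.1). The decoder's last layer is set to zero. The encoder's output is set to zero by one of two standard schemes: a *zero last layer*, or *subtraction of an identical copy*. The dimension $p$ stays fixed.

Training starts at $\phi_*$ and at $\psi_*+O(\sqrt\delta)$, with offset zero and slope $\sqrt\delta D_0$. Here $D_0$ is any fixed matrix of rank $m$.

### 2.2 N Point Interaction

Let $Y=[y_1,\dots,y_N]$ and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. The effective theory is
$$\dot H=-\tfrac1N D^\top RK,\qquad \tau\dot D=-\tfrac1N RH^\top,\qquad R=(DH-Y)\Pi, \tag{1}$$
with $H(0)=0$ and $D(0)=D_0$. It assigns to a general input the representation $h(x)=HK^{-1}[K(x_i,x)]_i$.

**Theorem 1.** *Fix the data, $K,\tau,\bar\tau,D_0$ and $\epsilon>0$. There is $\eta>0$ such that, for every $\eta$-isotropic base point and all sufficiently small $\delta$, gradient flow converges to zero loss and*
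$$\sup_{t\ge0}\big\|\delta^{-1/2}[h_{\phi(t/\delta)}(x_i)]_i-H(t)\big\|\le\epsilon .$$

Our results on (1) thus apply to networks with the limits taken in this order: small targets, large width, large dataset. The parameters move little, but the representation at the chosen layer is built entirely by training.

### 2.3 Final Representation

Let $\mathcal H_K$ be the reproducing kernel Hilbert space of $K$ modulo additive constants, with quotient norm $|\cdot|_K$. Define the symmetric $m\times m$ *cost matrix* $M_N$ by
$$e^\top M_Ne=\min\big\{|f|_K^2:\ f(x_i)=e^\top y_i+\text{const for } i\le N\big\}.$$
Its range is the span $\mathcal Y$ of the label differences. Negative powers are taken on $\mathcal Y$. For a pair of datapoints, write $dh=h(x_i)-h(x_j)$ and $dy=y_i-y_j$.

**Proposition 2.** *The flow (1) converges to a point with $R=0$. At that point $S=DD^\top$ satisfies*
$$\|dh\|^2=dy^\top S^{-1}dy,\qquad (M_N/\tau)^{1/2}\preceq S\preceq(M_N/\tau)^{1/2}+\|D_0\|^2I .$$
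*Hence, if $D_0\to0$ or the least eigenvalue of $M_N$ on $\mathcal Y$ diverges, then uniformly over pairs*
$$\|dh\|^2=(1+o(1))\sqrt\tau\; dy^\top M_N^{-1/2}dy. \tag{2}$$

For $N=2$, the right side is $\sqrt\tau\,(K_{11}+K_{22}-2K_{12})^{1/2}\|dy\|$ to leading order. This is the rich-regime distance of van Rossem and Saxe. For larger $N$, the shape of $M_N$ depends on $K$.

## 3. Universal Dynamics

### 3.1 Hard Tasks and Equivalent Encoders

We now train on the first $N$ terms of an infinite sequence $(x_i,y_i)$. The space $\mathcal Y$ is constant for large $N$. The task is *hard* if no nonzero $e\in\mathcal Y$ and $f\in\mathcal H_K$ satisfy $e^\top y_i=f(x_i)+\text{const}$ for all $i$.

For a continuous kernel, every $f\in\mathcal H_K$ is continuous, so hardness is common. Take one-hot labels, and join two classes whenever the closures of their inputs meet. If this graph is connected, the task is hard.

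Two kernels $K,\tilde K$ *have the same space* if $\mathcal H_K=\mathcal H_{\tilde K}$ with equivalent norms. Then $|f|_{\tilde K}^2=\langle Af,f\rangle_K$ for a positive invertible operator $A$. We call the kernels *equivalent* if
$$A-cI\ \text{ is compact for some } c>0. \tag{3}$$
Given decoder constants $\tau,\tilde\tau$, set
$$a=\Big(\frac{\tilde\tau}{c\tau}\Big)^{1/4},\qquad b=\Big(\frac{c\tilde\tau}{\tau}\Big)^{1/2}.$$
The initial slopes $D_0,\tilde D_0$ may differ.

### 3.2 Comparison of Trajectories

For scalar outputs, $h$ and $D^\top$ stay on the line spanned by $D_0^\top$, so we treat them as scalars with $D>0$. Let $\|f\|_N$ be the standard deviation of $f$ over the training inputs.

**Theorem 3.** *Let $K,\tilde K$ be equivalent, bounded, continuous kernels on a separable metric space. Let the samples be i.i.d., with an atomless input law and bounded scalar labels. Almost surely, the following holds. Whenever $N\to\infty$ and the times $t=t_N$ satisfy $D(t)\to\infty$, there are times $\tilde t=(b+o(1))\,t$ such that*
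$$\frac{|\tilde h(\tilde t)-a\,h(t)|_K}{|h(t)|_K}\to0,\qquad \frac{\tilde D(\tilde t)}{D(t)}\to\frac1a,\qquad \|\tilde D(\tilde t)\tilde h(\tilde t)-D(t)h(t)\|_N\to0 .$$

Such times exist on every hard task. If $\mathcal H_K$ is dense in $L^2$ of the input law, modulo constants, and does not contain $\mathbb E[y|x]$, then every sequence $t_N\to\infty$ qualifies.

Within a class, the architecture therefore sets only a unit of distance and a unit of time. The two constant description of van Rossem and Saxe holds again at large $N$, with $c$ in the role of the encoder's time constant.

### 3.3 Universality Classes

The next result allows any output dimension and makes no assumption on how the data were drawn.

**Theorem 4.** *Let $x_1,x_2,\dots$ be any distinct inputs.*

*(a) If $K,\tilde K$ are equivalent, then on every hard task the final representations satisfy*
$$\max_{i,j\le N,\ y_i\ne y_j}\left|\frac{\|d\tilde h\|}{\|dh\|}-a\right|\to0 .$$

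*(b) Suppose that $K,\tilde K$, as kernels on $\{x_1,x_2,\dots\}$, have the same space but are not equivalent. Then there is a hard task with $m=2$ on which the ratio $\|h(x_1)-h(x_2)\|/\|h(x_1)-h(x_3)\|$ has different limits for the two encoders, along a common subsequence of $N$.*

Hardness matters here. If the labels come from functions in $\mathcal H_K$, then $M_N$ converges to a finite Gram matrix, which a compact change of inner product can alter.

### 3.4 ReLU Networks

A rotation invariant kernel on the sphere $\mathbb S^d$ acts on spherical harmonics of degree $k$ by an eigenvalue $\mu_k$. It has *order $s$* if every $\mu_k$ is positive and $k^{2s}\mu_k$ tends to a finite positive limit.

**Proposition 5.** *Let $d\ge2$. Kernels of the same order are equivalent. Consider a wide, fully connected ReLU or leaky ReLU encoder on $\mathbb S^d$, with Gaussian weights and biases and at least one hidden layer, with or without identity skip connections. Its kernel has order $(d+1)/2$ under subtraction of a copy, and order $(d+3)/2$ under a zero last layer.*

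For example, a shallow ReLU encoder and a twenty layer leaky ReLU residual encoder, initialized by the same scheme, learn the same limiting geometry on every hard task on the sphere.

## 4. Structured Representations

### 4.1 The Two Point Law

We now identify the common geometry. Let the inputs be uniform on $\mathbb S^d$. Draw two inputs at geodesic distance $r$, give them conditionally independent labels $y,y'$, and set
$$V(r)=\mathbb E\big[(y-y')(y-y')^\top\big].$$
This matrix depends only on the data distribution.

**Theorem 6.** *Let $d\ge2$, and let the samples be i.i.d. with uniform inputs and bounded labels. Suppose that, as $r\to0$,*
$$V(r)=r^\alpha\big(\Lambda+O(r^\gamma)\big),\qquad 0\le\alpha<2,\quad\gamma>0,$$
*with $\Lambda$ positive definite on $\mathcal Y$. For every kernel of order $s\in(d/2,d)$, there are deterministic $c_N\to\infty$ such that $M_N/c_N\to\Lambda$ in probability. Consequently, uniformly over training pairs,*
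$$\|dh\|^2=(1+o_{\mathbb P}(1))\sqrt{\tau/c_N}\;\,dy^\top\Lambda^{-1/2}dy. \tag{4}$$
*If $\alpha>0$, then for two fresh samples too, $\sqrt{c_N/\tau}\,\|dh\|^2-dy^\top\Lambda^{-1/2}dy\to0$ in probability.*

The architecture appears only in the overall scale. The theorem covers the first scheme of Proposition 5 for $d\ge2$ and the second for $d\ge4$. For $d\ge4$ the two therefore agree, although their function spaces differ.

### 4.2 Intuition

Label directions that change often between neighboring inputs are expensive for the encoder to produce. Gradient flow balances the encoder's cost against the decoder's slope. The encoder therefore represents an expensive direction with a small amplitude, and the decoder amplifies it.

The cost involves all the datapoints, but it is quadratic in the labels and nearly local in the inputs. After averaging over positions, it becomes an integral of $V(r)$ against a short range pair potential. The architecture determines that potential. Since $V(r)$ has the same shape at all small $r$, the potential contributes only a scalar factor.

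### 4.3 Classification

For one-hot labels $e_1,\dots,e_m$, the matrix $\Lambda$ is a graph Laplacian,
$$\Lambda\propto\sum_{k<l}w_{kl}(e_k-e_l)(e_k-e_l)^\top .$$
It is positive definite on $\mathcal Y$ when the graph is connected.

**Overlapping classes.** If the class probabilities $p_k(x)$ are Hölder continuous, the expansion holds with $\alpha=0$ and $w_{kl}=\mathbb E[p_k(x)p_l(x)]$.

**Sharp boundaries.** Suppose the classes are cut out by finitely many smooth closed hypersurfaces that meet transversally. Pairs at distance $r$ cross an interface with probability proportional to $r$ times its area, while curvature and junctions contribute $O(r^2)$. Thus $\alpha=1$, and $w_{kl}$ is the area of the interface.

For three classes in a chain with equal weights, $\Lambda$ has nonzero eigenvalues proportional to $1$ and $3$. By (4), the squared distance between the outer classes is $2(\sqrt3-1)\approx1.46$ times that between adjacent classes. The networks share a similarity structure that is absent from the one-hot targets.

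### 4.4 Other Activations

Kernels of analytic activations such as tanh do not have finite order. A simpler result applies to them when the inputs carry mutually orthogonal nuisance components of equal norm. This adds a multiple of the identity to a dot product kernel on a sphere.

**Proposition 7.** *Let the samples be i.i.d. with bounded labels and any input law on a compact metric space. Let $K_{ij}=K_0(x_i,x_j)+\lambda\mathbf 1_{i=j}$, where $\lambda>0$ and $K_0$ is a continuous kernel whose space is dense in $L^2$. Then $\lambda M_N/N\to\Sigma:=\mathbb E\operatorname{Cov}(y|x)$ in probability. If $\Sigma$ is positive definite on $\mathcal Y$, then (4) holds with $\Lambda=\Sigma$ and $c_N=N/\lambda$.*

For overlapping classes, this is the same geometry as in Section 4.3.

## 5. Depth

To follow the geometry through further layers, take $p=m$ and replace $D$ in (1) by a product $W_L\cdots W_2$. Each factor follows its gradient at unit rate. All start from orthogonal matrices multiplied by a common gain. Let $h^{(l)}=W_l\cdots W_2h$, with $h^{(1)}=h$.

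Appendix A.8 shows that on hard tasks
$$\|dh^{(l)}\|^2=(1+o(1))\,dy^\top M_N^{-(L-l)/L}dy. \tag{5}$$
Under Theorem 6, layer $l$ thus carries the metric $\Lambda^{-(L-l)/L}$, up to scale. For classification and large $L$, this moves from the effective resistance of the class graph in the first layer to a regular simplex in the last.

## 6. Conclusion

In the effective theory, universality comes from large datasets and hard tasks. Compact differences between encoders are forgotten. Under the hypotheses of Theorem 6, even their smoothness is forgotten, and the geometry is fixed by pairs of nearby datapoints.

The derivation requires small targets and initially coincident representations, so it does not describe large changes in the encoder's internal features. We have not proved Theorem 3 for several outputs, or Theorem 6 for nonuniform inputs. We also give no bound on how the width and target scale must depend on $N$.

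## References

- Aitchison. Why bigger is not always better: on finite and infinite neural networks. ICML, 2020.
- Arora, Cohen, Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- Atanasov, Bordelon, Pehlevan. Neural networks as kernel learners: the silent alignment effect. ICLR, 2022.
- Belkin, Ma, Mandal. To understand deep learning we need to understand kernel learning. ICML, 2018.
- Bietti, Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
- Bordelon, Atanasov, Pehlevan. How feature learning can improve neural scaling laws. ICLR, 2025.
- Braun, Grant, Saxe. Not all solutions are created equal. arXiv:2609.38998, 2026.
- Chizat, Oyallon, Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- Dai, Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, 2013.
- García Trillos, Slepčev. Continuum limit of total variation on point clouds. Arch. Ration. Mech. Anal., 2016.
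- Haas, Holzmüller, von Luxburg, Steinwart. Mind the spikes. NeurIPS, 2023.
- Huh, Cheung, Wang, Isola. The Platonic representation hypothesis. ICML, 2024.
- Jacot, Súkeník, Wang, Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. arXiv:2410.04887, 2024.
- Kirchner, Bolin. Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. Ann. Statist., 2022.
- Littwin et al. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv, 2021.
- Mhaskar, Narcowich, Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. Math. Comp., 2001.
- Min, Tarmoun, Vidal, Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. ICML, 2021.
- Saxe, McClelland, Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
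- Shi, Han, Li, Thompson, Hernández-Lobato. From Plato to Aristotle. arXiv:2610.20286, 2026.
- Stein. *Interpolation of Spatial Data.* Springer, 1999.
- van Rossem, Saxe. When representations align: universality in representation learning dynamics. ICML, 2024.
- von Bahr, Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist., 1965.
- Yamins, Nayebi. Contravariance theory. arXiv:2607.08561, 2026.
- Yang, G. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
- Yang, W., Saxe, Latham. How are linear representations learned? arXiv:2607.08843, 2026.
- Ziyin, Chuang. Proof of a perfect Platonic representation hypothesis. arXiv, 2025.

## A. Details on the Proofs

We write $\lesssim$ for inequality up to a constant. In A.1, A.2 and A.8, the factor $1/N$ is absorbed into time.

### A.1 Reduction to the Effective Theory

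**Proof of Theorem 1.** Write the parameters as $(\phi_*,\psi_*)+\sqrt\delta\,\vartheta$. Let $(H,D,\bar y)$ now denote $\delta^{-1/2}\Phi$, with Jacobian $J$ in $\vartheta$. Let $R$ be the network's residual divided by $\delta$. In the time of the theorem, the flow is $\dot\vartheta=-\nabla\frac12\|R\|^2$.

Taylor expansion of the decoder gives
$$R=\delta^{-1/2}\bar y\mathbf 1^\top+DH-Y+\mathcal E .$$
The remainder $\mathcal E$ is quadratic in $H$, with coefficients that are averages of $\partial_h^2g_\psi$. These vanish at $\psi_*$, so $\mathcal E=O(\sqrt\delta)$ in $C^1$ on bounded sets.

Fix a ball of radius $B$ about $\vartheta(0)$. For small $\delta$, we have $\sqrt\delta\le\eta$, $\|\mathcal E\|_{C^1}\le\eta$ and $\|JJ^\top-\Theta_0\|\le2\eta$ on this ball. Moreover,
$$\dot\vartheta=-J^\top\xi+O(\eta\|R\|),\qquad \xi=(D^\top R,\ RH^\top,\ \delta^{-1/2}R\mathbf 1).$$

Run the flow while it stays in the ball and $\sigma_m(D)\ge\sigma_m(D_0)/2$. For small $\eta$, we then have $\|\dot\vartheta\|\gtrsim\|\xi\|\gtrsim\|R\|$, with constants independent of $B$, $\delta$ and the network. Since $\frac d{dt}\|R\|=-\|\dot\vartheta\|^2/\|R\|$ and $R(0)=-Y$, the residual decays exponentially and
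$$\int_t\|\xi\|\lesssim\int_t\|\dot\vartheta\|\lesssim\|R(t)\|, \tag{6}$$
where the integrals run to the stopping time. Choose $B$ larger than the resulting bound on path length. Then $H$ and $D$ stay bounded, and
$$\dot H=-D^\top RK+O(\eta\|\xi\|),\qquad\tau\dot D=-RH^\top+O(\eta\|\xi\|).$$
The leading terms conserve
$$\Delta=\tau D^\top D-HK^{-1}H^\top .$$
By (6), $\Delta$ changes by $O(\eta)$ in total, so $D^\top D\succeq D_0^\top D_0-O(\eta)I$. For small $\eta$, neither stopping condition is ever reached.

Equation (6) also gives $\int\|R\mathbf 1\|\lesssim\sqrt\delta$, while $R\Pi=(DH-Y)\Pi+O(\eta)$. By Grönwall's inequality, $(H,D)$ is within $C_T\eta$ of the solution of (1) on each interval $[0,T]$. System (1) conserves $\Delta$ exactly and is a gradient flow in a constant metric, so it satisfies the same path length bound. Both flows therefore move an exponentially small distance after time $T$. Choose $T$ first and then $\eta$. ∎

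**Wide networks.** Take Gaussian weights and biases in the tangent kernel parametrization. Let the activations be nonconstant, Lipschitz, and smooth outside a finite set. Almost surely no relevant preactivation lies in that set, which gives local smoothness.

Under either scheme, the encoder block of $\partial\Phi\,\partial\Phi^\top$ converges to $K\otimes I_p$ (Yang, 2020). For ReLU encoders, $K$ is strictly positive definite by A.5.

At the base point, only the decoder's last layer contributes. Its block is given by the Gram matrix of the last hidden features $\varphi(0)$ and their derivatives $\partial\varphi(0)$, plus the output bias. At $h=0$, no preactivation depends on the decoder's first weight matrix $U$. Thus $\partial\varphi(0)=GU$, with $G$ and $\varphi(0)$ independent of $U$. By the law of large numbers, $\partial\varphi^\top\partial\varphi$ tends to a positive multiple of $I_p$, $\partial\varphi^\top\varphi\to0$, and $\|\varphi\|^2$ converges. This is the required isotropy.

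### A.2 Final Representation

**Proof of Proposition 2.** Convergence was shown in A.1. Since $R\mathbf 1=0$, we have $HK^{-1}\mathbf 1=0$ at all times. In the limit, each coordinate of $Dh$ therefore interpolates the labels up to a constant, and is a kernel expansion whose coefficients sum to zero. It is orthogonal to every function that is constant on the inputs, so it is the minimal interpolant. Thus $M_N=DHK^{-1}H^\top D^\top$.

Conservation of $\Delta$ gives $HK^{-1}H^\top=\tau(D^\top D-D_0^\top D_0)$. The columns of $H$ are therefore orthogonal to $\ker D$. Hence $dh=D^+dy$ and $\|dh\|^2=dy^\top S^{-1}dy$.

With $\kappa=\|D_0\|^2$, the same identity gives
$$M_N/\tau\preceq S^2\preceq M_N/\tau+\kappa S.$$
The right inequality says $(S-\kappa/2)^2\preceq M_N/\tau+\kappa^2/4$. Operator monotonicity of the square root yields both bounds on $S$. Inverting them on vectors in $\mathcal Y$ yields (2). ∎

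### A.3 Universality of Trajectories

**Proof of Theorem 3.** In the tilde system, divide $h$ by $(\tilde\tau/c)^{1/4}$, multiply $D$ by the same factor, and divide time by $(c\tilde\tau)^{1/2}$. Do likewise in the first system, with $\tau$ and $1$ in place of $\tilde\tau$ and $c$. This reduces the claim to $c=\tau=\tilde\tau=1$.

Write $|\cdot|=|\cdot|_K$. Let $E$ be centered evaluation on the data, so that $\|Ef\|=\|f\|_N$. Put $\mathcal C=E^*E$ and $v=E^*y$, and assume $v\neq0$, since otherwise nothing moves. Give each system its own clock $T=\int D^2dt$. Then
$$\partial_Th=-\mathcal Ch+v/D,\qquad D^2=D_0^2+|h|^2,$$
$$A\,\partial_T\tilde h=-\mathcal C\tilde h+v/\tilde D,\qquad \tilde D^2=\tilde D_0^2+\langle A\tilde h,\tilde h\rangle .$$
We compare the systems at equal clock values. With $g=1/D$,
$$h(T)=I_T[g]:=\int_0^Te^{-(T-\sigma)\mathcal C}v\,g(\sigma)\,d\sigma .$$
We use coordinates in an eigenbasis of $\mathcal C$, keeping those with $v_\lambda\ne0$ and choosing signs so that $v_\lambda>0$. Both $|\cdot|$ and $\|\cdot\|_N$ are diagonal in these coordinates.

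Put $F(T)=I_T[1]$ and $n(T)=|F(T)|$. Since $F_\lambda=v_\lambda(1-e^{-\lambda T})/\lambda$, the function $n$ increases and $n/T$ decreases. Also $n\lesssim\sqrt T$ and $\|F\|_N\lesssim1$. Define $\tilde I,\tilde F,\tilde n,\tilde g$ in the same way in the tilde inner product. Steps 1 and 2 apply to both systems.

**Step 1: $D$ increases.** Primes denote $\partial_T$. The quantity $P=\langle h,h'\rangle=DD'$ is positive for small $T>0$. Suppose it has a first positive zero $T$. Then $g'\le0$ on $[0,T]$, so
$$e^{\lambda T}h'_\lambda/v_\lambda=g(0)+\int_0^Te^{\lambda\sigma}g'(\sigma)\,d\sigma$$
decreases in $\lambda$. Hence there is $\lambda_*$ with $(\lambda_*-\lambda)h_\lambda'\ge0$ in every coordinate. At time $T$ we have $h''=-\mathcal Ch'$ and $P=0$, so
$$P'=|h'|^2+\sum_\lambda(\lambda_*-\lambda)h_\lambda h'_\lambda\ge|h'|^2 .$$
At a first zero $P'\le0$, so $h'=0$. A smooth autonomous equation cannot reach an equilibrium in finite time, which is a contradiction.

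**Step 2: a priori bounds.** Since $g$ decreases, $D\ge|h|\ge n/D$. It follows that
$$g(\sigma)\le(T/\sigma)^{1/2}\,n(T)^{-1/2}\qquad(\sigma\le T). \tag{7}$$
The weight $e^{-\lambda(T-\sigma)}$ increases in $\sigma$. Chebyshev's integral inequality therefore gives, for $0<\theta\le1$,
$$I_T[g\mathbf 1_{[0,\theta T]}]_\lambda\le2\sqrt{\theta/n}\,F_\lambda,\qquad I_T[g\mathbf 1_{[\theta T,T]}]_\lambda\ge(1-\theta)g(T)F_\lambda. \tag{8}$$
In particular,
$$n\le D^2\le D_0^2+4n. \tag{9}$$
For $\kappa\ge1$, substituting $\sigma\mapsto\kappa\sigma$ shows $|h(\kappa T)|\le\kappa|h(T)|$. Thus $\log D$ is increasing and 1-Lipschitz in $\log T$.

Call a sequence $(N,T)$ *late* if $N\to\infty$ and $n(T)\to\infty$. By (9), these are the sequences in the theorem. If $(N,T)$ is late, so is $(N,\theta T)$ for fixed $\theta>0$.

**Step 3: the linear flows agree.** Almost surely, $\mathcal C$ converges in norm to the population covariance operator $\mathcal C_\infty$, and the range of $E^*$ lies in $\mathcal V=(\ker\mathcal C_\infty)^\perp$. Unit vectors $w\in\mathcal V$ with $\langle w,\mathcal C_\infty w\rangle\to0$ tend weakly to zero. Compactness of $A-I$ therefore gives, for each $\eta>0$ and all large $N$,
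$$|(A-I)w|\le\eta|w|+C_\eta\|w\|_N\qquad(w\in\mathcal V). \tag{10}$$

Let $\Gamma$ consist of the rays $\arg z=\pm3\pi/4$, $|z|\ge1/T$, joined by the arc $|z|=1/T$ through the positive axis. Then
$$F(T)=\frac1{2\pi i}\int_\Gamma e^{zT}w_z\frac{dz}z,\qquad w_z=(z+\mathcal C)^{-1}v .$$
The same formula gives $\tilde F$, with
$$\tilde w_z=(zA+\mathcal C)^{-1}v=w_z-z(zA+\mathcal C)^{-1}(A-I)w_z.$$
On $\Gamma$ we have $|z+\lambda|\gtrsim|z|+\lambda$ for $\lambda\ge0$. Hence $|w_z|\lesssim n(T)$ and $\|w_z\|_N\lesssim1$. By the spectral theorem in the tilde inner product, $z(zA+\mathcal C)^{-1}$ has norm $O(1)$ from $|\cdot|$ to itself, and norm $O(|z|^{1/2})$ from $|\cdot|$ to $\|\cdot\|_N$. Now (10) gives
$$|\tilde F-F|+\sqrt T\,\|\tilde F-F\|_N\lesssim\eta n+C_\eta .$$
Along late sequences, therefore, $|\tilde F-F|=o(n)$ and $\|\tilde F-F\|_N\to0$. Applying (10) to $F$ also gives $\tilde n/n\to1$.

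Set $\|w\|_*=|w|/\sqrt n+\sqrt n\,\|w\|_N$. We claim that along late sequences
$$\|\tilde h-I_T[\tilde g]\|_*=\|\tilde I_T[\tilde g]-I_T[\tilde g]\|_*\to0. \tag{11}$$
By (7) for $\tilde g$ and Chebyshev's inequality, the interval $[0,\theta T]$ contributes $O(\sqrt\theta)$ to either term. On $[\theta T,T]$, approximate $\tilde g$ within a factor $1\pm\theta$ by a step function with jumps at fixed fractions of $T$. This costs $O(\theta)$. Each step has height $O_\theta(n^{-1/2})$, and
$$I_T[\mathbf 1_{[\sigma_1,\sigma_2]}]=F(T-\sigma_1)-F(T-\sigma_2).$$
So the comparison of $F$ with $\tilde F$ applies to each step. Letting $\theta\to0$ proves (11).

**Step 4: the feedback is stable.** Let $\omega=\log(\tilde D/D)$, which is 1-Lipschitz in $\log T$. Apply (10) to $I_T[\tilde g]$ and use (11). Along late sequences this gives
$$e^{\omega(T)}=(1+o(1))\,\frac{|I_T[ge^{-\omega}]|}{|I_T[g]|}. \tag{12}$$
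Define
$$U=\lim_{B\to\infty}\ \sup\{|\omega(T)|:N\ge B,\ n(T)\ge B\}.$$
This is finite by (9) and $\tilde n/n\to1$. Suppose $U>0$, and choose a late sequence with $\omega(T)\to U$ or $\omega(T)\to-U$.

On $[e^{-U/2}T,T]$, the function $\omega$ eventually has the sign of $\omega(T)$. By (8) and (9), this window carries at least a fixed fraction $\zeta>0$ of every coordinate of $I_T[g]$. On $[\theta T,T]$ we have $|\omega|\le U+o(1)$. The interval $[0,\theta T]$ contributes a relative $O(\sqrt\theta)$ to both integrals in (12). Letting $\theta\to0$, we obtain in the two cases
$$e^U\le(1-\zeta)e^U+\zeta,\qquad e^{-U}\ge(1-\zeta)e^{-U}+\zeta .$$
Both are false, so $U=0$.

The same splitting now gives $\|I_T[\tilde g]-I_T[g]\|_*\to0$, and hence $\|\tilde h-h\|_*\to0$. We also have $D\asymp|h|\asymp\sqrt n$ and $\|h\|_N\lesssim n^{-1/2}$. The three limits of the theorem follow at equal clock values.

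**Step 5: real time.** We have $t=\int_0^Tg^2$ and $\tilde t=\int_0^T\tilde g^2$. Fix a large $B$, and let $n(T_B)=B$. On $[T_B,T]$, the ratio $\tilde g/g$ is as close to one as desired. The interval $[0,T_B]$ contributes $O(T_B)$ to both times. On the other hand,
$$t\ge\int_{T_B}^T\frac{d\sigma}{D_0^2+4B\sigma/T_B}\ge\frac{T_B}{D_0^2+4B}\log\frac T{T_B},\qquad \frac T{T_B}\ge\frac{n(T)}B\to\infty .$$
The initial interval is therefore negligible, and $\tilde t/t\to1$. ∎

For the remark after the theorem, hard tasks have $D(\infty)\to\infty$ by Proposition 2 and A.4. For fixed $T$, $n(T)$ converges to its population version. Under the stated density condition, the spectral theorem shows that the population version diverges as $T\to\infty$ unless $\mathbb E[y|x]\in\mathcal H_K$. Now use (9) and $T\ge D_0^2t$.

### A.4 Universality Classes

**Proof of Theorem 4(a).** The matrices $M_N$ increase with $N$. If $e^\top M_Ne$ stayed bounded, a weak limit of minimal interpolants would fit every $e^\top y_i$. On a hard task, it therefore diverges for each unit $e\in\mathcal Y$. By Dini's theorem, it does so uniformly.

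Take any unit vectors $e_N\in\mathcal Y$, and let $f_N$ be the corresponding minimal interpolants for $K$. They lie in the closed span of the functions $K(\cdot,x_i)-K(\cdot,x_j)$. Their inner product with each fixed such function is eventually $e_N^\top(y_i-y_j)$, which is bounded. Hence $f_N/|f_N|_K$ tends weakly to zero. By (3),
$$e_N^\top\tilde M_Ne_N\le|f_N|_{\tilde K}^2=(c+o(1))\,e_N^\top M_Ne_N .$$
Since $A^{-1}-c^{-1}I$ is also compact, the reverse inequality holds too. Thus
$$(c-o(1))M_N\preceq\tilde M_N\preceq(c+o(1))M_N. \tag{13}$$
Operator monotonicity and (2) finish the proof. ∎

**Proof of Theorem 4(b).** Since $A$ is not a scalar plus a compact operator, its essential spectrum contains two positive numbers $\lambda_1\ne\lambda_2$. Choose $F_0\in\mathcal H_K^2$ with values $0,e_1,e_2$ at $x_1,x_2,x_3$, and put $N_0=3$.

Given $F_{j-1}$ and $N_{j-1}$, consider the functions that vanish at $x_1,\dots,x_{N_{j-1}}$. They form a subspace of finite codimension. By Weyl's criterion, it contains orthonormal $f_1,f_2$ with $|(A-\lambda_k)f_k|_K\le1/j$. Set $F_j=F_{j-1}+t_j(f_1,f_2)$. Take $t_j\ge j$ so large that the Gram matrices of $F_j$ in the two inner products are
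$$t_j^2\big(I+O(1/j)\big)\quad\text{and}\quad t_j^2\big(\operatorname{diag}(\lambda_1,\lambda_2)+O(1/j)\big).$$
As $N\to\infty$, the cost matrices of the labels $F_j(x_i)$ converge to these Gram matrices. Choose $N_j>N_{j-1}$ so that both are within $1$ of their limits.

The values $F_j(x_i)$ are eventually constant in $j$, and we call them $y_i$. On the first $N_j$ inputs they equal $F_j$. The least eigenvalue of $M_{N_j}$ diverges, so the task is hard. By (2), the ratio in the theorem tends along $N_j$ to $1$ for $K$, and to $(\lambda_2/\lambda_1)^{1/4}$ for $\tilde K$. ∎

### A.5 ReLU Kernels

**Proof of Proposition 5.** For two kernels of the same order, $A$ is diagonal with eigenvalues $\mu_k/\tilde\mu_k$. These have finite multiplicities and a positive limit, so (3) holds.

Write the activation as $a_0z+a_1|z|$, with $a_1\ne0$. For standard Gaussians with correlation $\cos\theta$, the expected products of the activations and of their derivatives are
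$$G(\theta)=(a_0^2+a_1^2)\cos\theta+\tfrac{2a_1^2}\pi(\sin\theta-\theta\cos\theta),\qquad G_1(\theta)=a_0^2+a_1^2-\tfrac{2a_1^2}\pi\theta .$$
Let $t=x\cdot x'$, and write the preactivation covariance as $\Sigma_l(t)=q_l\cos\theta_l$, with $q_l=\Sigma_l(1)$. Let $\iota_l\in\{0,1\}$ mark a skip connection, with none into the output layer. Starting from $\Sigma_1=\Theta_1=\sigma_w^2t+\sigma_b^2$, the standard recursions are
$$\Sigma_{l+1}=\sigma_w^2q_lG(\theta_l)+\sigma_b^2+\iota_l\Sigma_l,$$
$$\Theta_{l+1}=\sigma_w^2q_lG(\theta_l)+\sigma_b^2+\big(\sigma_w^2G_1(\theta_l)+\iota_l\big)\Theta_l .$$
A zero last layer gives $K=\Sigma_L$. Subtraction of a copy gives $K=2\Theta_L$.

Because $\sigma_b>0$, we have $0<\theta_l<\pi$ for $t\in[-1,1)$. Both kernels are therefore analytic there, including at $t=-1$. By induction, near $t=1$ they and the $\theta_l$ are convergent power series in $\sqrt{1-t}$, and $\theta_l$ has a positive linear coefficient.

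Since $\sin\theta-\theta\cos\theta=\theta^3/3+\cdots$, the first noninteger power in $\Sigma_L$ is $(1-t)^{3/2}$, and every contribution to its coefficient is positive. In $\Theta_L$ it is $(1-t)^{1/2}$, and every contribution is negative.

Theorem 1 of Bietti and Bach (2021) applies to a kernel that is smooth in $(-1,1)$ and has differentiable endpoint expansions. If its leading singular term is $(1-t)^\nu$ at $1$ and it has none at $-1$, then $\mu_k\sim Ck^{-d-2\nu}$ on $\mathbb S^d$, with $C>0$. This gives the two orders.

Finally, both kernels are power series in $t$ with nonnegative coefficients. The monomial $t^j$ contributes positively to $\mu_k$ exactly when $k\le j$ and $k\equiv j\pmod2$. Positivity of all large $\mu_k$ thus implies positivity of every $\mu_k$, and hence strict positive definiteness. ∎

### A.6 The Two Point Law

**Proof of Theorem 6.** Let $f_k$ be the degree $k$ component of $f$, and let $\|\cdot\|$ be the $L^2$ norm for the uniform probability measure. It suffices to prove $M_N/c_N\to\Lambda$ for
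$$|f|^2=\sum_kk^{2s}\|f_k\|^2.$$
Indeed, monotonicity of $M_N$ then makes the task hard almost surely, and (13) transfers the result to every kernel of order $s$.

By polarization, it suffices to treat each scalar projection of the labels with a common $c_N$. So let $y$ be scalar, with $V(r)=\Lambda r^\alpha+O(r^{\alpha+\gamma})$ and $\Lambda\ge0$. Put
$$\varepsilon=N^{-1/d},\qquad\rho=\varepsilon^{1-\beta},\qquad\ell=\varepsilon^{1-2\beta},$$
where $\beta>0$ is small in terms of $d,s,\alpha,\gamma$. Define
$$|f|_{\pm}^2=\sum_k(k+1/\rho)^{\pm2s}\|f_k\|^2.$$
Let $Q(z)$ and $Q_+(z)$ be the minima of $|f|^2$ and $|f|_+^2$ subject to $f(x_i)=z_i$. We must show $Q(y)/c_N\to\Lambda$. We begin with three estimates.

**Bumps.** Let $q_i$ be the smaller of $\varepsilon$ and the distance from $x_i$ to its nearest neighbor. Interpolate $z$ by disjoint smooth bumps of radii $q_i/3$. Applying powers of the Laplacian shows that this linear interpolant satisfies
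$$\sum_k(k+1/\rho)^{2j}\|f_k\|^2\lesssim\sum_iq_i^{d-2j}z_i^2$$
for each even integer $j\ge0$. Interpolation between weighted $\ell^2$ spaces extends this to $j=s$, so
$$Q_+(z)\lesssim\sum_iq_i^{d-2s}z_i^2. \tag{14}$$

Let $n_i$ count the inputs within $4\ell$ of $x_i$. By rotation invariance, $(q_i,n_i)$ is independent of $(x_i,y_i)$. We have $\mathbb P(q_i<t\varepsilon)\lesssim t^d$ and $2s-d<d$. Hölder's inequality and binomial moment bounds then give $\kappa\in(0,1]$, depending only on $d,s$, with
$$\mathbb E\big(q_i^{d-2s}n_i\big)^{1+\kappa}\lesssim\big(\varepsilon^{d-2s}(\ell/\varepsilon)^d\big)^{1+\kappa}. \tag{15}$$

**Sampling.** With probability tending to one, every $f$ satisfies
$$\|f\|^2\lesssim(\log N)^C\Big(\varepsilon^{2s}|f|^2+\frac1N\sum_if(x_i)^2\Big). \tag{16}$$
With that probability, the inputs contain an $r_0$-separated set $Z$ of covering radius at most $2r_0$, where $r_0=C\varepsilon(\log N)^{1/d}$. Write $\|f\|_Z^2=r_0^d\sum_{x\in Z}f(x)^2$.

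The Marcinkiewicz–Zygmund inequalities state that a polynomial $P$ of degree $k$ has $\|P\|_Z^2\lesssim(1+kr_0)^d\|P\|^2$, and that $\|P\|\lesssim\|P\|_Z$ if $k\le c_0/r_0$ (Mhaskar et al., 2001; Dai and Xu, 2013). Split $f$ at degree $c_0/r_0$ and sum the higher dyadic blocks, using $s>d/2$. The high part is $O(r_0^s|f|)$ in both norms, which gives (16).

**Spectrum of the labels.** Let $u=\mathbb E[y|x]$ and $\sigma^2=\mathbb E(y-u)^2$. With Gegenbauer polynomials normalized by $P_k(1)=1$,
$$V(r)=2\sigma^2+2\sum_k(1-P_k(\cos r))\|u_k\|^2.$$
Here $0\le1-P_k(\cos r)\le\min(2,Ck^2r^2)$, and $1-P_k(\cos r)\gtrsim k^2r^2$ when $kr$ is small. Taking $r$ to be a small multiple of $1/\lambda$ gives
$$\sum_{k\le\lambda}k^2\|u_k\|^2\lesssim\lambda^{2-\alpha}. \tag{17}$$
Put $\mathcal T(\lambda)=\sigma^2+\sum_{k>\lambda}\|u_k\|^2$. Then $V(r)\le Cr^2\lambda^{2-\alpha}+4\mathcal T(\lambda)$. If $\Lambda>0$, take $r$ to be a sufficiently small multiple of $1/\lambda$ and use $\alpha<2$. For large $\lambda$ this gives
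$$\mathcal T(\lambda)\gtrsim\lambda^{-\alpha}. \tag{18}$$

**Step 1: removing low frequencies.** Let $\bar u$ be the average of $u$ against a smooth radial probability bump of radius $\rho$. Then $\bar u_k=\nu_ku_k$, with $|\nu_k|\le C_j(1+k\rho)^{-j}$ for every $j$. Dyadic summation of (17) gives $|\bar u|^2\lesssim\rho^{\alpha-2s}$.

From now on, let $z=y-\bar u(x)$. It is bounded, and
$$z=\mathbb E[y-y^*\mid x,y],$$
where $y^*$ is a fresh label at a point drawn from the bump around $x$. Jensen's inequality gives $\mathbb Ez^2\lesssim\rho^\alpha$.

Since $\sqrt Q$ is a seminorm,
$$\big|\sqrt{Q(y)}-\sqrt{Q(z)}\big|^2\lesssim\rho^{\alpha-2s}. \tag{19}$$
For each $\theta>0$, we have $|f|_+^2\le(1+\theta)|f|^2+C_\theta\rho^{-2s}\|f\|^2$. Apply this and (16) to the minimizer for $Q(z)$:
$$Q(z)\le Q_+(z)\le(1+\theta+o(1))\,Q(z)+O_{\mathbb P}\big(\rho^{\alpha-2s}(\log N)^C\big). \tag{20}$$

**Step 2: localization.** This is a version of the IMS localization of spectral theory. Let $\chi_w(x)$ be a smooth radial bump of radius $\ell$ about $w$, normalized so that $\int\chi_w(x)^2dw=1$. We claim
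$$\int|\chi_wf|_\pm^2\,dw\le(1+C\rho/\ell)\,|f|_\pm^2. \tag{21}$$
The left side is a rotation invariant quadratic form. By Schur's lemma, it suffices to take $f$ of a single degree $k$.

The degree $j$ part $\chi_{w,j}$ of $\chi_w$ also has degree $j$ in $w$. Different $j$ are therefore orthogonal under $\int dw$. The numbers $a_j=\int\chi_{w,j}(x)^2dw$ do not depend on $x$ and sum to one. Derivative bounds on $\chi_w$ give $\sum_ja_jj^q\lesssim\ell^{-q}$ for every $q>0$.

The product $\chi_{w,j}f$ contains only degrees within $j$ of $k$. On these degrees, either weight is at most $(1+j\rho)^{2s}$ times its value at $k$. So (21) follows from $\sum_ja_j(1+j\rho)^{2s}\le1+C\rho/\ell$.

Let $f_w$ minimize $|f|_+^2$ subject to $f(x_i)=\chi_w(x_i)z_i$, imposed only at inputs within $\ell$ of $w$. Put
$$F=\int|f_w|_+^2\,dw.$$
If $f$ interpolates $z$, then $\chi_wf$ is admissible at $w$. Hence $F\le(1+C\rho/\ell)Q_+(z)$.

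Conversely, $f=\int\chi_wf_w\,dw$ interpolates $z$. For any test function $\varphi$, (21) gives
$$\langle f,\varphi\rangle=\int\langle f_w,\chi_w\varphi\rangle\,dw\le\sqrt{F(1+C\rho/\ell)}\;|\varphi|_- .$$
By duality, $|f|_+^2\le(1+C\rho/\ell)F$. Thus, deterministically,
$$F=(1+O(\rho/\ell))\,Q_+(z). \tag{22}$$

**Step 3: the mean is a two point integral.** Write $F=\sum_{i,j}J_{ij}z_iz_j$. The matrix $J$ is positive semidefinite, depends only on the inputs, and is unchanged when they are all rotated. It vanishes for pairs more than $2\ell$ apart. By (14), $J_{ii}\lesssim q_i^{d-2s}$. Using $|J_{ij}|\le(J_{ii}+J_{jj})/2$ and (15),
$$\mathbb E\sum_{i,j}|J_{ij}|\lesssim\varepsilon^{-2s}(\ell/\varepsilon)^d .$$

Fix the configuration of inputs, and average $z_iz_j$ over a common uniform rotation and the labels. Represent its two factors using conditionally independent fresh labels $y^*,y^{**}$, as in Step 1. We have the identity
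$$2(y_i-y^*)(y_j-y^{**})=(y_i-y^{**})^2+(y^*-y_j)^2-(y_i-y_j)^2-(y^*-y^{**})^2,$$
where the third term vanishes if $i=j$. Each remaining pair of locations has a rotation invariant law. Its distance lies in $(0,4\ell]$ whenever $J_{ij}\ne0$. Each expected square is therefore an average of $V$.

It follows that $\mathbb EF=\int V\,d\pi_N$ for a signed measure $\pi_N$ on $(0,4\ell]$. This measure does not depend on the label distribution, and its total variation is $O(\varepsilon^{-2s}(\ell/\varepsilon)^d)$. Define $c_N=\int r^\alpha d\pi_N$. Then
$$\mathbb EF=\Lambda c_N+O\big(\varepsilon^{\alpha-2s}\varepsilon^{\gamma-2\beta(d+\alpha+\gamma)}\big). \tag{23}$$

**Step 4: the leading term is large.** Take a projection with $\Lambda>0$. Let $\xi_i=y_i-\sum_{k\le1/\varepsilon}u_k(x_i)$ and $\mathcal T=\mathcal T(1/\varepsilon)=\mathbb E\xi_i^2$. For large $N$, we have $|\nu_k|\le1/2$ when $k>1/\varepsilon$. Hence $\mathbb E\,\xi^\top z\ge N\mathcal T/2$.

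Let $K_+$ be the reproducing kernel of $|\cdot|_+$. Its diagonal is $O(\rho^{2s-d})$, and its eigenvalues above degree $1/\varepsilon$ are at most $\varepsilon^{2s}$. Thus
$$\mathbb E\,\xi^\top K_+\xi\lesssim N\rho^{2s-d}\mathcal T+N^2\varepsilon^{2s}\mathcal T\lesssim N\rho^{2s-d}\mathcal T .$$
For every real $\theta$,
$$Q_+(z)=z^\top K_+^{-1}z\ge2\theta\,\xi^\top z-\theta^2\xi^\top K_+\xi.$$
Take expectations, optimize $\theta$ and use (18). This gives $\mathbb EQ_+(z)\gtrsim N\varepsilon^\alpha\rho^{d-2s}$. For small $\beta$, (22) and (23) now imply
$$c_N\gtrsim\varepsilon^{\alpha-2s}\varepsilon^{\beta(2s-d)}\to\infty. \tag{24}$$
So $\mathbb EF/c_N\to\Lambda$ for every projection. Also $\rho^{\alpha-2s}/c_N\lesssim\varepsilon^{\beta(d-\alpha)}$. Since $\alpha<d$, the additive errors in (19) and (20) are negligible.

**Step 5: fluctuations.** Let $F^{-i}$ be computed without sample $i$, at the same scales. Only centers within $\ell$ of $x_i$ are affected. By (14),
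$$0\le F-F^{-i}\lesssim\sum_{j:\ \operatorname{dist}(x_i,x_j)\le2\ell}q_j^{d-2s}z_j^2 .$$
The $i$th Doob martingale difference of $F$ equals that of $F-F^{-i}$. The inequality of von Bahr and Esseen (1965) bounds the $(1+\kappa)$th absolute moment of a sum of martingale differences by twice the sum of their moments. Combine it with Hölder's inequality, (15), and $\mathbb E|z|^{2+2\kappa}\lesssim\rho^\alpha$:
$$\mathbb E|F-\mathbb EF|^{1+\kappa}\lesssim\sum_j\mathbb E\big(q_j^{d-2s}n_jz_j^2\big)^{1+\kappa}\lesssim\varepsilon^{(\alpha-2s)(1+\kappa)}\,\varepsilon^{\kappa(d-\alpha)-O(\beta)} .$$
By (24), this is $o(c_N^{1+\kappa})$ for small $\beta$. Hence $F/c_N\to\Lambda$ in probability. Equations (22), (20) and (19) give $Q(y)/c_N\to\Lambda$, and Proposition 2 gives (4).

**Fresh samples.** Let $\alpha>0$, and let $f_N$ be the minimal interpolant for $K$, including its constant. Equation (14) gives $c_N\lesssim\varepsilon^{-2s}\rho^\alpha$. Equivalence of norms gives $|f_N|^2=O_{\mathbb P}(c_N)$.

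Applying (16) to each coordinate of $f_N-\bar u$ shows $\|f_N-\bar u\|\to0$ in probability. Since $\mathbb Ez^2\to0$, a fresh sample satisfies $f_N(x)-y\to0$ in probability. Finally, A.2 gives $h(x)-h(x')=D^+(f_N(x)-f_N(x'))$, with $f_N(x)-f_N(x')\in\mathcal Y$. The bounds on $S$ complete the proof. ∎

### A.7 Other Activations

**Proof of Proposition 7.** By polarization, take scalar labels, with $u$ and $\sigma^2$ as above. Then
$$\lambda M_N=\min_{f,\,y_0}\ \sum_i(y_i-y_0-f(x_i))^2+\lambda\|f\|_{K_0}^2 .$$
Taking $f=0$ shows that $\lambda M_N/N$ is bounded. Taking a fixed $f$ close to $u$ in $L^2$ gives $\limsup\lambda M_N/N\le\sigma^2$ almost surely.

The fitted values are $Gy$, for a positive semidefinite matrix $G$ that depends only on the inputs. Truncating the Mercer expansion of $K_0$, with eigenvalues $\mu_j$, after $k$ terms gives
$$\mathbb E\operatorname{tr}G\le1+k+\frac N\lambda\sum_{j>k}\mu_j .$$
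Thus $\mathbb E\operatorname{tr}G=o(N)$. The noise terms $y_i-u(x_i)$ are conditionally independent and centered, so
$$\mathbb E\lambda M_N\ge\mathbb E\|y-Gy\|^2\ge N\sigma^2-C\,\mathbb E\operatorname{tr}G.$$
The two bounds imply $\lambda M_N/N\to\sigma^2$ in $L^1$. ∎

### A.8 Depth

Let $\kappa>0$ be the squared initial gain. The conservation laws are
$$W_2^\top W_2=HK^{-1}H^\top+\kappa I,\qquad W_{l+1}^\top W_{l+1}=W_lW_l^\top .$$
With $S=W_LW_L^\top$, they give $S\succeq\kappa I$ and
$$(W_L\cdots W_{l+1})(W_L\cdots W_{l+1})^\top=S^{L-l}.$$
The product $D$ therefore stays uniformly invertible, and the flow converges to $R=0$ as in A.1.

As in A.2,
$$M_N=DHK^{-1}H^\top D^\top=S^L-\kappa S^{L-1}.$$
The function $t^L-\kappa t^{L-1}$ increases on $[\kappa,\infty)$, so $S$ is a function of $M_N$. On a hard task, $S=(1+o(1))M_N^{1/L}$ on $\mathcal Y$. Since $\|dh^{(l)}\|^2=dy^\top S^{-(L-l)}dy$, this proves (5). ∎
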